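# Sparsity oracle inequalities without orthogonality: the exact remainder at every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an orthogonal dictionary, Alquier proved that projections on confidence regions satisfy a sparsity oracle inequality with leading constant one. With Gaussian noise, selecting $s$ functions out of $m$ then costs $8\sigma^2 s\log(m/\varepsilon)/n$ at confidence $1-\varepsilon$. We show that, for a deterministic design and for every dictionary, this cost can be lowered to

$$
(1+o(1))\,\frac{2\sigma^2}{n}\Big(\sqrt{s\log(m/s)}+\sqrt{\log(1/\varepsilon)}\Big)^2,\qquad m/s\to\infty .
$$

We prove a matching lower bound, uniform in $s$ and in $\varepsilon\le 1/2$. The earlier bounds that we know for general dictionaries are at least twice as large to first order, even in expectation. Our estimator does not depend on $\varepsilon$, and it also adapts to sparsity of the correlations. For other noises and for random design, we extend the original inequality to non-orthogonal dictionaries, and show that confidence regions alone cannot improve its constant.

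## 1. Introduction

### 1.1. The regression problem

We are given observations $Y_i=f(X_i)+\xi_i$, $1\le i\le n$, with centered noise, and a dictionary $f_1,\dots,f_m$, where $m$ may exceed $n$. The function $f$ is arbitrary and is to be estimated by a combination $f_\alpha=\sum_j\alpha_jf_j$.

Some accuracy is lost by not knowing which few functions of the dictionary approximate $f$ best. The order of this loss is known. Our aim is its exact value.

### 1.2. Designs, notations and hypotheses

We use the notations of Alquier [2].

**Definition 1.1.** For a deterministic design, $\|\alpha\|_{GN}^2=\|\alpha\|_n^2=\frac1n\sum_i f_\alpha(X_i)^2$. For a random design with known law, $\|\alpha\|_{GN}^2=\mathbb E f_\alpha(X)^2$. In both cases $f_{\overline\alpha}$ is the orthogonal projection of $f$ on the span of the dictionary.

The canonical basis $(e_j)$ of $\mathbb R^m$ is assumed to satisfy $\|e_j\|_{GN}=1$. Norms and scalar products without subscript are Euclidean.

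**Definition 1.2.** For $S\subset\{1,\dots,m\}$, put

$$
\mathcal M_S=\{\alpha:\ \alpha_j=0\text{ for }j\notin S\},\qquad
\mathcal N_S=\{\alpha:\ \langle\alpha,e_j\rangle_{GN}=0\text{ for }j\notin S\}.
$$

We write $\alpha_S$ for a point of $\mathcal M_S$ closest to $\alpha$ in $\|\cdot\|_{GN}$.

Let $\tilde\alpha_j=\frac1n\sum_if_j(X_i)Y_i$. Given radii $r(j,\varepsilon)$, the confidence regions are

$$
\mathcal{CR}(j,\varepsilon)=\big\{\alpha:\ |\langle\alpha,e_j\rangle_{GN}-\tilde\alpha_j|^2\le r(j,\varepsilon)\big\}.
$$

**Hypothesis (CRA).** With probability at least $1-\varepsilon$, all these regions contain $\overline\alpha$.

**Hypothesis (G).** The design is deterministic, and the $\xi_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$ known.

Under (G), a union bound gives (CRA) with $r(j,\varepsilon)=2\sigma^2\log(m/\varepsilon)/n$.

### 1.3. Previous works and organization of the paper

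Theorem 3.2 of [2] concerns an orthogonal dictionary. Under (CRA), it states that the LASSO, the Dantzig selector and Iterative Feature Selection satisfy, with probability at least $1-\varepsilon$,

$$
\|\hat\alpha-\overline\alpha\|_{GN}^2\le\min_S\Big\{\|\overline\alpha_S-\overline\alpha\|_{GN}^2+4\sum_{j\in S}r(j,\varepsilon)\Big\}.\tag{1.1}
$$

For the LASSO, orthogonality has been relaxed to restricted eigenvalue conditions by Bickel, Ritov and Tsybakov [6]. Koltchinskii, Lounici and Tsybakov [16] obtained leading constant one under such conditions, and Bellec, Lecué and Tsybakov [5] obtained the rate $s\log(m/s)/n$.

Under (G), no condition on the dictionary is needed if computing time is disregarded. Model selection, as in Birgé and Massart [7], gives a leading constant larger than one. Leung and Barron [18] obtain leading constant one in expectation, with remainder $\sigma^2(D+4\log(1/p))/n$ for a model of dimension $D$ and prior weight $p$. For sparsity this is $(4+o(1))\sigma^2s\log(m/s)/n$, and Rigollet and Tsybakov [23] showed that the order is optimal. In probability, Dai, Rigollet and Zhang [10] obtain $4\sigma^2\log(1/(p\varepsilon))/n$ for finitely many fixed functions. Dai, Rigollet, Xia and Zhang [9] and Bellec [4] treat linear models, with larger constants. See also Peng [21] for recent work on the rates.

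For orthogonal dictionaries, on the other hand, the minimax risk over $s$-sparse vectors is $(2+o(1))\sigma^2s\log(m/s)/n$, by Donoho, Johnstone, Hoch and Stern [11]. This value is attained adaptively in the orthogonal case [1] and for independent Gaussian designs [24]. Lower bounds at small $\varepsilon$ are studied, up to constants, by Ma, Verchand and Samworth [19].

We know of no earlier result that closes the gap between $2$ and $4$ for a general dictionary. We close it here, and we also determine the exact dependence on $\varepsilon$.

The construction combines several known ideas.

- Splitting a Gaussian observation by adding artificial noise is a device of Nemirovski [20].
- Averaging sequential predictions is the progressive mixture method of Barron, Catoni and Yang, see [8, 27]. For random design and in expectation, Juditsky, Rigollet and Tsybakov [15] obtain in this way the constant $2\sigma^2$ plus a term depending on a uniform bound on the functions. In the Bayesian white noise model, the factor $2$ is that of Duncan's identity [12].
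- Progressive mixtures have poor deviations, as Audibert [3] showed. Our weights are a continuous-time form of the corrected weights of Wintenberger [26]. The use of several learning rates comes from [13, 17], and its combination with Gaussian priors from [25].

Section 2 first determines what confidence regions alone can give, and then describes a general algorithm for Gaussian noise. Section 3 contains the main result, Theorem 3.2, and the lower bound. Section 4 is a conclusion, and the remaining proofs are in Section 5.

## 2. General algorithms

### 2.1. What the confidence regions can give

The first result holds for both designs and for any noise.

**Proposition 2.1.** *Assume (CRA). Let $s\ge1$ and $\phi>0$ be such that $\|\alpha\|_{GN}^2\ge\phi\|\alpha\|^2$ whenever $\alpha$ has at most $2s$ non-zero coordinates. Put*

$$
\mathcal C=\bigcap_{j=1}^m\mathcal{CR}(j,\varepsilon),\qquad
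\psi(v)=\min_{|S|\le s}\Big\{\|v_S-v\|_{GN}^2+\frac4\phi\sum_{j\in S}r(j,\varepsilon)\Big\}.
$$

*Let $\hat\alpha$ minimize $\alpha\mapsto\max_{v\in\mathcal C}\{\|\alpha-v\|_{GN}^2-\psi(v)\}$, with $\hat\alpha=0$ if $\mathcal C$ is empty. Then*

$$
P\big\{\|\hat\alpha-\overline\alpha\|_{GN}^2\le\psi(\overline\alpha)\big\}\ge1-\varepsilon .
$$

The proof is in Subsection 5.1. For an orthogonal dictionary we may take $s=m$ and $\phi=1$, which gives the bound (1.1).

**Remark 2.1.** No argument that uses only the fact that $\overline\alpha\in\mathcal C$ can lower the constant $4$ for all $m$. Take an orthogonal dictionary, equal radii $r$, and $\tilde\alpha=(\sqrt r,\dots,\sqrt r)$. Each of the $1$-sparse vectors $2\sqrt r\,e_j$ lies in $\mathcal C$, and every $\hat\alpha$ satisfies

$$
\frac1m\sum_{j=1}^m\|\hat\alpha-2\sqrt r\,e_j\|^2\ge4r(1-1/m).
$$

To go further, we must use the law of the noise.

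### 2.2. Additional notations

Assume (G). Put $y=(Y_i/\sigma)_{i\le n}$ and $\theta=(f(X_i)/\sigma)_{i\le n}$, so that $y\sim N(\theta,I_n)$.

We fix finitely many affine subspaces $V_i$ of $\mathbb R^n$, repetitions being allowed. Let $D_i$ be the dimension of $V_i$ and $\Pi_i$ the orthogonal projection on it. Each index has a rate $a_i\in(0,1)$ and a weight $p_i>0$, with $\sum_ip_i\le1$. We also fix $\tau\in(0,1)$ and put

$$
H_i=2\log\frac1{p_i}+D_i\log\frac e\tau .
$$

When all the $V_i$ are points, we also allow $\tau=0$. The terms involving $D_i$ are then omitted.

### 2.3. Description of the algorithm

**Step 1.** Draw a standard Brownian bridge $(B_t)_{0\le t\le1}$ in $\mathbb R^n$, independent of the data, and put $y_t=ty+B_t$. A computation of covariances shows that

$$
W_t=y_t-t\theta
$$

is a standard Brownian motion.

**Step 2.** Let $\nu_i$ be the Gaussian law on $V_i$ with mean $\Pi_i(y_\tau/\tau)$ and variance $1/(a_i\tau)$ in each direction of $V_i$. If $V_i$ is a point, $\nu_i$ is the Dirac mass at that point.

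**Step 3.** For $\tau\le t\le1$, define weights $w_t(i,g)$, $g\in V_i$, and a prediction $\mu_t$ by the coupled equations

$$
w_t(i,g)=\exp\Big\{a_i\int_\tau^t\langle g-\mu_u,\,dy_u-\mu_u\,du\rangle-\frac{a_i^2}2\int_\tau^t\|g-\mu_u\|^2du\Big\},\tag{2.1}
$$

$$
\mu_t=\frac{\sum_ip_ia_i\int g\,w_t(i,g)\,\nu_i(dg)}{\sum_ip_ia_i\int w_t(i,g)\,\nu_i(dg)} .\tag{2.2}
$$

**Step 4.** Average over time and over the bridge:

$$
\hat\theta=\frac1{1-\tau}\,\mathbb E_B\int_\tau^1\mu_t\,dt .
$$

The next lemma, proved in Subsection 5.2, shows that $\hat\theta$ is a well defined, non-randomized function of $y$.

**Lemma 2.2.** *Equations (2.1) and (2.2) have a unique continuous solution adapted to $(y_t)$. It is given by a measurable function of the path that does not depend on $\theta$. The vector $\mu_t$ lies in the convex hull of $\bigcup_iV_i$, and $\sup_t\|\mu_t\|\le c\,(1+\sup_t\|y_t\|)$ for a deterministic $c$. Moreover, almost surely,*

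$$
\sum_ip_i\int w_1(i,g)\,\nu_i(dg)=\sum_ip_i\le1 .\tag{2.3}
$$

All our upper bounds under (G) come from the following result.

**Theorem 2.3.** *For every $\theta\in\mathbb R^n$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$
\|\hat\theta-\theta\|^2\le\min_i\Big\{\|\Pi_i\theta-\theta\|^2+\frac1{1-\tau}\Big(\frac{H_i}{a_i}+\frac{2\log(1/\varepsilon)}{1-a_i}\Big)\Big\}.
$$

*Proof.* The index achieving the minimum is not random. We fix it and drop it from the notation. Put $b=1-a$, $\theta^*=\Pi\theta$ and

$$
\chi=\tau\,\|\Pi(y_\tau/\tau)-\theta^*\|^2,
$$

with $\chi=0$ if $D=0$. This variable is a function of $W_\tau$, and has the chi-square law with $D$ degrees of freedom.

We first bound the weight of $\theta^*$. Write $g=\theta^*+h$, with $h$ in the direction space of $V$. By (2.1) and the definition of $\nu$,

$$
w_1(g)\,\nu(dg)=w_1(\theta^*)\,e^{-a\chi/2}\Big(\frac{a\tau}{2\pi}\Big)^{D/2}\exp\Big\{\langle z,h\rangle-\frac\kappa2\|h\|^2\Big\}\,dh ,
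$$

where the vector $z$ does not depend on $h$, and $\kappa=a\tau+a^2(1-\tau)\le a$. The integral of the last exponential is at least $(2\pi/\kappa)^{D/2}$. By (2.3), $\int w_1\,d\nu\le1/p$. Hence

$$
\log w_1(\theta^*)\le\log\frac1p+\frac D2\log\frac1\tau+\frac a2\chi .\tag{2.4}
$$

We now express this weight through the risk. Put

$$
R=\int_\tau^1\big(\|\mu_t-\theta\|^2-\|\theta^*-\theta\|^2\big)dt,
$$

$$
G=\int_\tau^1\langle\theta^*-\mu_t,dW_t\rangle,\qquad
Q=\int_\tau^1\|\theta^*-\mu_t\|^2dt .
$$

We have $dy_t=\theta\,dt+dW_t$ and

$$
2\langle\theta^*-\mu_t,\theta-\mu_t\rangle=\|\mu_t-\theta\|^2-\|\theta^*-\theta\|^2+\|\theta^*-\mu_t\|^2 .
$$

So (2.1) gives $\frac2a\log w_1(\theta^*)=R+bQ+2G$, and (2.4) becomes

$$
R-\frac Ha\le-\frac Da+\chi-2G-bQ .
$$

The variable $\exp(-bG-b^2Q/2)$ is the final value of a positive local martingale equal to $1$ at time $\tau$. Its conditional expectation given $(W_t)_{t\le\tau}$ is therefore at most $1$. Also, $\mathbb Ee^{b\chi/2}=a^{-D/2}$ and $\log(1/a)\le b/a$. Thus

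$$
\mathbb E\exp\Big\{\frac b2\Big(R-\frac Ha\Big)\Big\}\le e^{-bD/(2a)}\,a^{-D/2}\le1 .\tag{2.5}
$$

Finally, put $\Delta=(1-\tau)(\|\hat\theta-\theta\|^2-\|\theta^*-\theta\|^2)$. Convexity of the squared norm gives $\Delta\le\mathbb E_BR$. Convexity of the exponential then shows that (2.5) remains true with $\Delta$ in place of $R$. Markov's inequality yields

$$
P\Big\{\Delta>\frac Ha+\frac{2\log(1/\varepsilon)}b\Big\}\le\varepsilon .\qquad\square
$$

## 3. Particular cases and oracle inequalities

The rates will be chosen with the following identity, valid for $u,v>0$:

$$
\frac u{a^*}+\frac v{1-a^*}=(\sqrt u+\sqrt v)^2\qquad\text{for }a^*=\frac{\sqrt u}{\sqrt u+\sqrt v}.\tag{3.1}
$$

### 3.1. Finitely many candidates

Here $\|\cdot\|_n$ also denotes the empirical norm of a function. Take for $V_j$ the point $(h_j(X_i)/\sigma)_{i\le n}$, and $\tau=0$. Choose $a_j$ by (3.1), with $u=\log(1/p_j)$ and $v=\log(1/\varepsilon)$. Theorem 2.3 then reads as follows.

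**Corollary 3.1.** *Assume (G). Let $h_1,\dots,h_M$ be fixed functions, let $p_j\in(0,1)$ have sum at most one, and let $\varepsilon\in(0,1)$. There is an estimator $\hat f$ such that, for every $f$, with probability at least $1-\varepsilon$,*

$$
\|\hat f-f\|_n^2\le\min_j\Big\{\|h_j-f\|_n^2+\frac{2\sigma^2}n\Big(\sqrt{\log(1/p_j)}+\sqrt{\log(1/\varepsilon)}\Big)^2\Big\}.
$$

**Remark 3.1.** The remainder $4\sigma^2\log(1/(p_j\varepsilon))/n$ of [10] is what Theorem 2.3 gives for $a_j=1/2$. The one above is strictly smaller unless $p_j=\varepsilon$.

### 3.2. Sparse coefficients and sparse correlations

Fix an integer $K\ge2$ and take $\tau=1/K$. For each non-empty $S$ we use two subspaces of $\mathbb R^n$: the images of $\mathcal M_S$ and of $\mathcal N_S$ under $\alpha\mapsto(f_\alpha(X_i)/\sigma)_{i\le n}$. Each is repeated $K-1$ times, with rates $1/K,\dots,(K-1)/K$, and each copy has weight

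$$
p=\Big[K\,3^{|S|}\binom m{|S|}\Big]^{-1}.
$$

These weights have sum at most $2\sum_{s\ge1}3^{-s}=1$. By Lemma 2.2, $\hat\theta$ is the image of a vector of $\mathbb R^m$, which we call $\hat\alpha^K$.

**Theorem 3.2.** *Assume (G). For every dictionary, every $f$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$
\|\hat\alpha^K-\overline\alpha\|_n^2\le\min_{S\neq\emptyset}\ \min_{\alpha\in\mathcal M_S\cup\mathcal N_S}\Big\{\|\alpha-\overline\alpha\|_n^2+\rho_K(|S|,\varepsilon)\Big\},
$$

*where*

$$
\rho_K(s,\varepsilon)=\frac{2\sigma^2}n\Big(\frac K{K-1}\Big)^2\Bigg(\sqrt{s\log\frac{10K^2m}s}+\sqrt{\log\frac1\varepsilon}\Bigg)^2 .
$$

The proof is in Subsection 5.3. The choice $\alpha=\overline\alpha_S$ gives an inequality of the form (1.1).

**Remark 3.2.** With $K=2+\lfloor\log m\rfloor$, the estimator depends neither on the sparsity nor on the confidence level. Uniformly in $\varepsilon$,

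$$
\rho_K(s,\varepsilon)=(1+o(1))\frac{2\sigma^2}n\Big(\sqrt{s\log(m/s)}+\sqrt{\log(1/\varepsilon)}\Big)^2
$$

as soon as $\log(m/s)/\log\log m\to\infty$. For fixed $\varepsilon$ and $s=m^\gamma$, $0\le\gamma<1$, the remainder of (1.1) is asymptotically larger by the factor $4/(1-\gamma)$.

**Remark 3.3.** For a fixed $S$ we can integrate the tail bound. If $Z$ is a standard exponential variable, then $\mathbb E(\sqrt u+\sqrt Z)^2\le(\sqrt u+1)^2$. So Theorem 3.2 holds in expectation with $\log(1/\varepsilon)$ replaced by $1$. To first order, this halves the remainder obtained from [18].

**Remark 3.4.** The spaces $\mathcal N_S$ describe the situation for which the Correlation Selector of [2] was designed. If at most $s\ge1$ of the correlations $\langle\overline\alpha,e_j\rangle_n$ are non-zero, then $\|\hat\alpha^K-\overline\alpha\|_n^2\le\rho_K(s,\varepsilon)$ with probability at least $1-\varepsilon$. The eigenvalue condition in Theorem 3.4 of [2] is not needed.

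### 3.3. Optimality of the remainder

**Theorem 3.3.** *For every $\eta\in(0,1)$ there is a number $\ell_0(\eta)$ with the following property. Assume (G), let the dictionary be orthogonal, and let $s\ge1$, $m\ge\ell_0(\eta)s$ and $0<\varepsilon\le1/2$. For every estimator $\hat\alpha$, possibly randomized, there is an $\overline\alpha$ with $s$ non-zero coordinates such that, when $f=f_{\overline\alpha}$,*

$$
P\Big\{\|\hat\alpha-\overline\alpha\|_n^2>(1-\eta)\frac{2\sigma^2}n\Big(\sqrt{s\log(m/s)}+\sqrt{\log(1/\varepsilon)}\Big)^2\Big\}>\varepsilon .
$$

The proof is in Subsection 5.4. For $s=1$ it uses only $m$ fixed functions. So Corollary 3.1 with uniform weights is also asymptotically optimal.

**Definition 3.1.** Let $\Psi(m,s,\varepsilon)$ be the infimum of the numbers $x$ with the following property. Under (G), for every $n$, every design and every dictionary of size $m$, some estimator satisfies, for all $f$,

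$$
P\Big\{\|\hat\alpha-\overline\alpha\|_n^2\le\min_{|S|\le s}\|\overline\alpha_S-\overline\alpha\|_n^2+\frac{\sigma^2x}n\Big\}\ge1-\varepsilon .
$$

The minimum here is attained at a set of size exactly $s$. We can therefore bound $\Psi$ from above by Theorem 3.2 with $K=2+\lfloor\log(m/s)\rfloor$, and from below by Theorem 3.3. This gives its exact asymptotic value.

**Corollary 3.4.** *As $m/s\to\infty$, uniformly in $s\ge1$ and $\varepsilon\in(0,1/2]$,*

$$
\Psi(m,s,\varepsilon)=(2+o(1))\Big(\sqrt{s\log(m/s)}+\sqrt{\log(1/\varepsilon)}\Big)^2 .
$$

## 4. Conclusion

### 4.1. Comments on the results

The lower bound uses an orthogonal dictionary and an exactly sparse function, while the upper bound allows any dictionary and any function. So, to first order and at every confidence level, the orthogonal and well specified problem is the hardest one. Correlations in the dictionary and misspecification add nothing to the remainder.

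The results have three limits. The exact constant is proved under (G) only; for other noises and for random design we have only Proposition 2.1. Our estimators involve all the candidate subsets, so they are not computational substitutes for the LASSO. Finally, optimality is meant in the worst case over dictionaries, and a particular dictionary may allow a smaller remainder.

### 4.2. Future works

Step 1 uses both the Gaussian law and the value of $\sigma$. We do not know whether the constant $2$ remains valid for all sub-Gaussian noises, or when the variance is unknown. It would also be useful to know for which dictionaries it can be reached in polynomial time.

## 5. Proofs

### 5.1. Proof of Proposition 2.1

The argument is the one classically used for Kirszbraun's extension theorem. It is close in spirit to the analysis of $Q$-aggregation in [4, 10].

We identify two vectors when their difference has zero $GN$-norm. In the resulting Euclidean space the $e_j$ form a spanning family, so $\mathcal C$ is compact. Assume that $\mathcal C$ is not empty, and put

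$$
F(\alpha)=\max_{v\in\mathcal C}\{\|\alpha-v\|_{GN}^2-\psi(v)\}.
$$

This function is strongly convex, so it has a minimizer $\hat\alpha$. By (CRA), it is enough to show that $F(\hat\alpha)\le0$.

Since $\psi$ is continuous, Danskin's theorem applies: the subdifferential of $F$ at $\hat\alpha$ is the convex hull of the vectors $2(\hat\alpha-v)$, where $v$ runs over the maximizers. It contains $0$. So there is a random vector $v$, taking finitely many values which are all maximizers, with $\mathbb Ev=\hat\alpha$. In this proof, expectations refer to this auxiliary randomness only.

Let $S$ achieve the minimum in $\psi(v)$, and put $g=v_S$ and $r(S)=\sum_{j\in S}r(j,\varepsilon)$. Let $(v',S',g')$ be an independent copy of $(v,S,g)$, and put $d=g-g'$. Then

$$
\mathbb E\|v-\hat\alpha\|_{GN}^2=\tfrac12\mathbb E\|v-v'\|_{GN}^2,\qquad
\mathbb E\|v-g\|_{GN}^2\ge\tfrac12\mathbb E\|v-v'-d\|_{GN}^2 .
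$$

Subtracting,

$$
F(\hat\alpha)\le\tfrac12\mathbb E\big[2\langle v-v',d\rangle_{GN}-\|d\|_{GN}^2\big]-\frac4\phi\,\mathbb E\,r(S).
$$

The vector $d$ is supported on $S\cup S'$, which has at most $2s$ elements. As $v,v'\in\mathcal C$, we have $|\langle v-v',e_j\rangle_{GN}|\le2\sqrt{r(j,\varepsilon)}$ for all $j$. The bracket is thus at most

$$
\sum_{j\in S\cup S'}\Big(4|d_j|\sqrt{r(j,\varepsilon)}-\phi\,d_j^2\Big)\le\frac4\phi\big(r(S)+r(S')\big).
$$

Hence $F(\hat\alpha)\le0$. $\square$

### 5.2. Proof of Lemma 2.2

The facts of stochastic calculus that we use can be found in [22]. Put

$$
U_t=\int_\tau^t\mu_u\,du,\qquad A_t=\int_\tau^t\langle\mu_u,dy_u-\mu_u\,du\rangle,\qquad C_t=\int_\tau^t\|\mu_u\|^2du .
$$

Equation (2.1) can be written, for all $g$ simultaneously, as

$$
\log w_t(i,g)=a_i\big\langle g,\ y_t-y_\tau-(1-a_i)U_t\big\rangle-\frac{a_i^2(t-\tau)}2\|g\|^2-a_iA_t-\frac{a_i^2}2C_t .\tag{5.1}
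$$

If $D_i>0$, the density of $\nu_i$ on $V_i$ is proportional to $\exp(a_i\langle g,y_\tau\rangle-a_i\tau\|g\|^2/2)$. So $w_t(i,g)\nu_i(dg)$ is a multiple of a Gaussian law on $V_i$ with mean

$$
\Pi_i\Big(\frac{y_t-(1-a_i)U_t}{\tau+a_i(t-\tau)}\Big).
$$

If $D_i=0$, it is a multiple of the Dirac mass at $V_i$. In both cases its total mass is a positive smooth function of the state $(t,y_\tau,y_t,U_t,A_t,C_t)$. By (2.2), $\mu_t$ is a smooth function of this state, and a convex combination of the means. In particular,

$$
\|\mu_t\|\le c_0\,(1+\|y_t\|+\|U_t\|)\tag{5.2}
$$

for a deterministic $c_0$.

*Existence.* The equations now read

$$
dU_t=\mu_t\,dt,\qquad dA_t=\langle\mu_t,dy_t\rangle-\|\mu_t\|^2dt,\qquad dC_t=\|\mu_t\|^2dt,
$$

with zero values at time $\tau$. Suppose first that $\theta=0$, so that $(y_t)$ is a Brownian motion. The coefficients are locally Lipschitz, so there is a unique strong solution up to an explosion time.

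Before that time, (5.2) and Gronwall's lemma give $\|\mu_t\|\le c\,(1+\sup_u\|y_u\|)$. So $U$, $C$, the drift of $A$ and the quadratic variation of $A$ remain bounded along almost every path. A continuous local martingale converges on the event that its quadratic variation is finite. There is therefore no explosion on $[\tau,1]$.

The solution is a measurable function of the path. By the Cameron–Martin theorem, the laws of $(y_t)_{t\le1}$ for different values of $\theta$ are equivalent. Stochastic integrals are unchanged by an equivalent change of measure. So the same function is the solution for every $\theta$.

*Conservation of the total weight.* For fixed $(i,g)$, Itô's formula applied to (2.1) gives

$$
dw_t(i,g)=a_i\,w_t(i,g)\,\langle g-\mu_t,\ dy_t-\mu_t\,dt\rangle .
$$

The measures $\nu_i$ do not change after time $\tau$. By (5.1), the derivatives of order at most two of $w_t(i,g)$ in the state variables are bounded, locally uniformly in the state, by functions of the form $c_1e^{c_1\|g\|}$. Such functions are $\nu_i$-integrable. We may thus apply Itô's formula to $T_t=\sum_ip_i\int w_t(i,g)\nu_i(dg)$ and differentiate under the integral sign:

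$$
dT_t=\Big\langle\sum_ip_ia_i\int(g-\mu_t)\,w_t(i,g)\,\nu_i(dg),\ \ dy_t-\mu_t\,dt\Big\rangle .
$$

The first vector is zero by (2.2). So $T_1=T_\tau=\sum_ip_i$. $\square$

### 5.3. Proof of Theorem 3.2

Let $|S|=s\ge1$. The image of $\mathcal M_S$ in $\mathbb R^n$ has dimension at most $s$. The same is true for $\mathcal N_S$. Indeed, a vector in the span of the dictionary is determined by its scalar products with the $f_j$, and on $\mathcal N_S$ only $s$ of these can be non-zero.

We have $\binom ms\le(em/s)^s$ and $3e^{3/2}\le10\sqrt2\le10\sqrt K$. So every index $i$ attached to $S$ satisfies

$$
\frac{H_i}2\le\log K+s\log\frac{3em}s+\frac s2\log(eK)\le s\log\frac{3e^{3/2}K^{3/2}m}s\le u,
$$

where $u=s\log(10K^2m/s)$.

Put $v=\log(1/\varepsilon)$, and let $a^*$ be as in (3.1). The interval

$$
\Big[(1-\tfrac1K)a^*,\ (1-\tfrac1K)a^*+\tfrac1K\Big]
$$

has length $1/K$ and lies in $(0,1)$. It therefore contains one of the rates $a=k/K$, $1\le k\le K-1$. This rate satisfies

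$$
a\ge(1-\tfrac1K)a^*,\qquad 1-a\ge(1-\tfrac1K)(1-a^*).
$$

For the copy with this rate of either subspace, (3.1) and $\tau=1/K$ give

$$
\frac1{1-\tau}\Big(\frac{H_i}a+\frac{2v}{1-a}\Big)\le2\Big(\frac K{K-1}\Big)^2(\sqrt u+\sqrt v)^2 .
$$

We insert this in Theorem 2.3 and multiply by $\sigma^2/n$. With probability at least $1-\varepsilon$, for all non-empty $S$ and all $\alpha\in\mathcal M_S\cup\mathcal N_S$,

$$
\|f_{\hat\alpha^K}-f\|_n^2\le\|f_\alpha-f\|_n^2+\rho_K(|S|,\varepsilon).
$$

It remains to subtract $\|f_{\overline\alpha}-f\|_n^2$ from both sides and to use Pythagoras' theorem. $\square$

### 5.4. Proof of Theorem 3.3

We use the classical prior with one spike per block, see Johnstone [14]. We first show that spikes just below the detection level cannot be located. We then raise their height as far as the confidence level allows.

By orthogonality, $z=\sqrt n\,\tilde\alpha/\sigma$ has law $N(\vartheta,I_m)$, where $\vartheta=\sqrt n\,\overline\alpha/\sigma$. When $f=f_{\overline\alpha}$, the component of the data orthogonal to the dictionary is independent of $z$, and its law does not depend on $\vartheta$. We may thus regard $\hat\vartheta=\sqrt n\,\hat\alpha/\sigma$ as a randomized function of $z$. We write $P_\vartheta$ for the corresponding probability.

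Put $\gamma=\eta/5$ and $\ell=\lfloor m/s\rfloor$. Let $\Phi$ be the standard normal distribution function, and define $\zeta\ge0$ by $\Phi(-\zeta)=\varepsilon$. Put

$$
\lambda_0=(1-\gamma)\sqrt{2\log\ell},\qquad\lambda=\lambda_0+\zeta/\sqrt s .
$$

Fix $s$ disjoint blocks of $\ell$ coordinates. For a set $J$ made of one element of each block, with indicator vector $\mathbf 1_J$, consider the event

$$
E_J=\big\{\|\hat\vartheta-\lambda\mathbf 1_J\|^2>(1-\gamma)s\lambda^2\big\}.
$$

*Step 1: spikes of height $\lambda_0$.* Draw $J$ uniformly, and then $z\sim N(\lambda_0\mathbf 1_J,I_m)$. Given $z$, the elements of $J$ in different blocks are independent. Put $q_j=P(j\in J\mid z)$. Within a block, $q_j$ is proportional to $e^{\lambda_0z_j}$.

The expectation of the largest $q_j$ in a block is thus the probability that the largest $z_j$ of the block is at the spike. With independent standard normal variables $Z_j$, it equals

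$$
\beta_\ell=P\Big\{\lambda_0+Z_1>\max_{2\le j\le\ell}Z_j\Big\}.
$$

As $\max_{2\le j\le\ell}Z_j/\sqrt{2\log\ell}\to1$ in probability, $\beta_\ell\to0$ when $\ell\to\infty$. The $q_j$ have sum one in each block, so $\mathbb E\|q\|^2\le s\beta_\ell$.

Let $v=\hat\vartheta/\|\hat\vartheta\|$, with $v=e_1$ if $\hat\vartheta=0$. Outside $E_J$, the squared distance from $\mathbf 1_J$ to the line $\mathbb Rv$ is at most $(1-\gamma)s$. This means that $\langle v,\mathbf 1_J\rangle^2\ge\gamma s$. On the other hand, the conditional independence of the blocks gives

$$
\mathbb E\big[\langle v,\mathbf 1_J\rangle^2\ \big|\ z,v\big]\le\langle v,q\rangle^2+\sum_jv_j^2q_j\le\|q\|^2+\|q\| .
$$

By Markov's inequality, the probability that $E_J$ fails is at most

$$
\frac{s\beta_\ell+\sqrt{s\beta_\ell}}{\gamma s}\le\frac{2\sqrt{\beta_\ell}}\gamma .
$$

This is less than $1/2$ once $\ell$ exceeds a number depending only on $\eta$. There is then a fixed $J$ with $P_{\lambda_0\mathbf 1_J}(E_J)>1/2$.

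*Step 2: spikes of height $\lambda$.* By the Neyman–Pearson lemma, every event $E$ satisfies

$$
P_{\vartheta'}(E)\ge\Phi\big(\Phi^{-1}(P_\vartheta(E))-\|\vartheta-\vartheta'\|\big).
$$

Since $\|\lambda\mathbf 1_J-\lambda_0\mathbf 1_J\|=\zeta$, we obtain $P_{\lambda\mathbf 1_J}(E_J)>\Phi(-\zeta)=\varepsilon$. So, for $\overline\alpha=\sigma\lambda\mathbf 1_J/\sqrt n$, with probability larger than $\varepsilon$,

$$
\|\hat\alpha-\overline\alpha\|_n^2>(1-\gamma)\frac{\sigma^2}n\big(\sqrt s\,\lambda_0+\zeta\big)^2 .\tag{5.3}
$$

*Step 3: the constant.* Integrating the normal density over $[\zeta,\zeta+1]$ gives $\varepsilon\ge(2\pi)^{-1/2}e^{-(\zeta+1)^2/2}$. Hence

$$
2\log(1/\varepsilon)\le(\zeta+1)^2+\log(2\pi)\le(\zeta+2)^2 .
$$

Moreover $m/s<\ell+1$. So, when $\ell$ exceeds a number depending only on $\eta$, we have for every $s\ge1$

$$
\sqrt s\,\lambda_0-2\ge(1-2\gamma)\sqrt{2s\log(m/s)} .
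$$

Together these bounds give

$$
\sqrt s\,\lambda_0+\zeta\ge(1-2\gamma)\Big(\sqrt{2s\log(m/s)}+\sqrt{2\log(1/\varepsilon)}\Big).
$$

We insert this in (5.3) and use $(1-\gamma)(1-2\gamma)^2\ge1-5\gamma=1-\eta$. $\square$

## References

[1] F. Abramovich, Y. Benjamini, D. Donoho and I. Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34 (2006).

[2] P. Alquier. LASSO, Iterative Feature Selection and the Correlation Selector: oracle inequalities and numerical performances. *Electron. J. Stat.* 2 (2008), 1129–1152.

[3] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS* (2007).

[4] P. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46 (2018).

[5] P. Bellec, G. Lecué and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46 (2018).

[6] P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37 (2009).

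[7] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3 (2001).

[8] O. Catoni. *Statistical Learning Theory and Stochastic Optimization.* Springer, 2004.

[9] D. Dai, P. Rigollet, L. Xia and T. Zhang. Aggregation of affine estimators. *Electron. J. Stat.* 8 (2014).

[10] D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40 (2012).

[11] D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B* 54 (1992).

[12] T. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.* 19 (1970).

[13] P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT* (2014).

[14] I. Johnstone. *Gaussian Estimation: Sequence and Wavelet Models.* Book draft.

[15] A. Juditsky, P. Rigollet and A. Tsybakov. Learning by mirror averaging. *Ann. Statist.* 36 (2008).

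[16] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39 (2011).

[17] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT* (2015).

[18] G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52 (2006).

[19] T. Ma, K. Verchand and R. Samworth. High-probability minimax lower bounds. Preprint, 2024.

[20] A. Nemirovski. *Topics in Non-parametric Statistics.* Saint-Flour lecture notes, Springer, 2000.

[21] J. Peng. Optimal rates for aggregation of affine estimators. arXiv:2609.07166 (2026).

[22] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion.* Third edition, Springer, 1999.

[23] P. Rigollet and A. Tsybakov. Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* 39 (2011).

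[24] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44 (2016).

[25] T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. *NIPS* (2016).

[26] O. Wintenberger. Optimal learning with Bernstein online aggregation. *Mach. Learn.* 106 (2017).

[27] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27 (1999).
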